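# One Norm Suffices: A Short Proof of Linear Convergence for Sharpness-Aware Deep Unfolding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for deep unfolding networks usually show first that the iterates stay on the support of the signal, and then bound their error. For Sharpness-Aware Deep Unfolding Networks (SADUNs), this plan leads to a case analysis and a recursion over all earlier layers. We give a short, self-contained proof of the SADUN linear convergence theorem. It uses a norm in which one thresholding step shrinks the error bound of every input, sparse or not. The theorem then follows because a layer with zero weight and zero threshold keeps the iterate and erases the next perturbation. The proof covers all perturbation radii and all mixing parameters, with or without a mask, and leaves no error floor. The same one-step inequality also handles small radii when no layer is idle.

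## 1 Introduction

A linear inverse problem asks for a signal $x^\star$ given measurements $y=Ax^\star$. In compressive sensing there are fewer measurements than unknowns, and sparsity makes recovery possible. A standard solver is the Iterative Shrinkage-Thresholding Algorithm (ISTA). Treating its iterations as trainable layers gives a deep unfolding network (DUN) (Gregor & LeCun, 2010).

The SADUN paper (Anonymous, n.d.) inserts a sharpness-aware perturbation into each layer. Its main theorem states that suitable weights and thresholds give
$$\|x^{(t)}-x^\star\|_2\le sB\exp(-ct)$$
for all $s$-sparse signals with entries bounded by $B$. The sparsity $s$ and the radius $\rho$ are assumed small, and the mixing parameter $\beta\in[0,1]$ is arbitrary.

The relevant earlier work falls into three groups. In **iterative thresholding**, coherence arguments appear in Maleki (2009). The argument closest to ours is that of Jiao et al. (2017), who use geometric thresholds and carry a support inclusion and a sup-norm bound through one induction.

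In **unfolding**, Chen et al. (2018) proved the unperturbed theorem using generalized coherence, good weights and the no-false-positives induction. See also Liu et al. (2019), Aberdam et al. (2020), and the account in Melnyk & Neumayer (2026, Section 8.1). Wu et al. (2020) and Kong et al. (2021) allow false positives in other architectures.

In **sharpness-aware minimization** (SAM), a fixed normalized radius is known to cause an error floor (Si & Yun, 2023; Adly & Le, 2026). Khanh et al. (2024) obtain convergence by treating a shrinking perturbation as an inexactness, a view we adopt in Theorem 2.

Our coordinatewise estimate is the classical one from the first two groups. What we add is the following.

- **One inequality, with no support induction.** We choose a norm in which the one-step estimate needs no hypothesis on the support of the input. This removes a hypothesis that both Chen et al. and Jiao et al. propagate, so it simplifies the argument even when $\rho=0$.
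- **The full theorem, with no cases.** Idle layers give the stated bound for all $\rho$ and $\beta$ at once. The thresholds are explicit, and no supremum over signals or sum over past layers appears.
- **The original constants, with no idle layers.** The triangle inequality extends the estimate to networks with good weights in every layer, and recovers the contraction factors of the SADUN paper.

The whole proof of the main theorem is Appendix A.1.

## 2 Background and Preliminaries

### 2.1 ISTA-Based DUNs

Throughout, $A\in\mathbb R^{m\times n}$ has no zero column, $m<n$, and $y=Ax^\star$. A layer of LISTA-CP (Chen et al., 2018) is the map
$$z\mapsto\eta_\theta\big(z-W(Az-y)\big),\qquad W\in\mathbb R^{n\times m},\quad\theta\ge0,$$
where $\eta_\theta(a)=\operatorname{sgn}(a)\max\{|a|-\theta,0\}$ acts on each coordinate. The next property is immediate from this formula.

**Property 1.** *The function $\eta_\theta$ is 1-Lipschitz, vanishes exactly on $[-\theta,\theta]$, and satisfies $|a-\eta_\theta(a)|\le\theta$. In particular, $\eta_0$ is the identity.*

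### 2.2 Sharpness-Aware Minimization

SAM (Foret et al., 2021) takes its gradient at a perturbed point. SADUNs form the perturbation from a vector $g$ by the unified rule of Oikonomou & Loizou (2025):
$$\epsilon=\rho\Big(1-\beta+\frac{\beta}{\|g\|_2}\Big)Mg,\qquad\rho\ge0,\quad\beta\in[0,1].\tag{1}$$
Here $M$ is a mask, that is, a diagonal matrix with entries in $\{0,1\}$. As usual, $\epsilon=0$ when $g=0$. This case already occurs in the first layer of the network. Since $|g_i|\le\|g\|_2$, we have the following.

**Property 2.** *The perturbation (1) satisfies $\|\epsilon\|_\infty\le\rho\big((1-\beta)\|g\|_\infty+\beta\big)$.*

### 2.3 The Existing Proof Leaves Remainders

The SADUN paper treats the masked network in three cases. For $\beta=0$, a recursion over all earlier layers ends in a remainder $r(t,\mu,s,\rho)$ that is not estimated. For $\beta=1$, the final bound has an additive term proportional to the radius. Intermediate values of $\beta$ are said to lie between these two cases. We prove the bound as it is stated in the theorem, without either extra term.

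## 3 The Sharpness-Aware Architecture for Sparse Coding

We write (S$k$) for equation ($k$) of the SADUN paper. The network below has the update derived in (S14) and the subgradient derived in Section 3.2 of that paper. This update is also the one used in Steps 1 and 2 of its proof. Two of its displayed listings place $\epsilon^{(t)}$ differently, and we return to them in Section 5.2.

**Algorithm 1 (SADUN for sparse coding).** Start from $x^{(0)}=g^{(0)}=0$. For $t=0,1,2,\dots$, compute:

- **Perturbation:** $\epsilon^{(t)}$ from $g^{(t)},\rho^{(t)},\beta^{(t)},M^{(t)}$ by (1), and $z^{(t)}=x^{(t)}+\epsilon^{(t)}$.
- **Data fidelity:** $u^{(t)}=z^{(t)}-W^{(t)}(Az^{(t)}-y)$.
- **Proximal mapping:** $p^{(t)}=\eta_{\theta^{(t)}}(u^{(t)})$ and $x^{(t+1)}=p^{(t)}-\epsilon^{(t)}$.
- **Subgradient:** $g^{(t+1)}=u^{(t)}-p^{(t)}$.

In the *unmasked* network, $M^{(t)}=I$. In the *masked* network, $M^{(t+1)}$ keeps the coordinates where $p^{(t)}$ is nonzero. The SADUN theorem is stated without a mask and argued with one, so we treat both. Our proofs apply unchanged to the one-sided mask (S27) and to normalization by $\|Mg\|_2$ as in (S36).

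## 4 Theoretical Results

The signal class and the coherence are those of Chen et al. (2018).

**Assumption 1.** *For some $B>0$ and some integer $s\ge2$, the signal belongs to*
$$\mathcal X(B,s)=\{x\in\mathbb R^n:\|x\|_\infty\le B,\ \|x\|_0\le s\}.$$

**Definition 1.** *The generalized mutual coherence of $A$ is*
$$\mu=\min\Big\{\max_{i\ne j}|(WA)_{ij}|\ :\ W\in\mathbb R^{n\times m},\ (WA)_{ii}=1\text{ for all }i\Big\}.$$
*A minimizer $W$ is called good. We set $q=(2s-1)\mu$.*

The minimum is attained because it is a feasible linear program that is bounded below. It is positive because $m<n$ forces $WA\ne I$. The condition that $s$ be sufficiently small is $q<1$. The SADUN paper needs at least this condition for its exponent to be positive.

**Theorem 1 (SADUN linear convergence).** *Suppose that Assumption 1 holds and $q<1$. There are parameters $\{W^{(t)},\theta^{(t)}\}_{t\ge0}$, depending only on $A$, $s$ and $B$, with the following property. For all $x^\star\in\mathcal X(B,s)$, all radii $\rho^{(t)}\ge0$ and all $\beta^{(t)}\in[0,1]$, Algorithm 1, masked or unmasked, satisfies*
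$$\|x^{(t)}-x^\star\|_2\le\sqrt s\,B\,q^{\lceil t/2\rceil}\le sB\exp(-ct)\qquad(t\ge0),$$
*where $c=\frac12\log(1/q)>0$.*

Thus the smallness assumption on $\rho$ can be dropped. The parameters we choose leave every second layer idle, which neutralizes the perturbation. The SADUN paper instead works with good weights in every layer, and the next theorem covers that choice.

**Theorem 2 (Good weights in every layer).** *Suppose that Assumption 1 holds, $q<1$, and every $W^{(t)}$ is good. Let $K=1$ for the masked network and $K=n$ for the unmasked one. Set $r_0=B$ and*
$$d_t=K\rho^{(t)}\big((1-\beta^{(t)})r_t+\beta^{(t)}\big),\qquad\theta^{(t)}=s\mu(r_t+d_t),\qquad r_{t+1}=q(r_t+d_t)+d_t.\tag{2}$$
*Then $\|x^{(t)}-x^\star\|_2\le\sqrt s\,r_t$ for all $t\ge0$ and all $x^\star\in\mathcal X(B,s)$. In particular:*

*(a) Let $\delta\ge0$ be small enough that $H=q(1+\delta)+\delta<1$. If*
$$K\rho^{(t)}\Big(1-\beta^{(t)}+\frac{\beta^{(t)}}{BH^t}\Big)\le\delta\quad\text{for all }t,\tag{3}$$
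*then $\|x^{(t)}-x^\star\|_2\le\sqrt s\,BH^t$.*

*(b) If $\beta^{(t)}=1$ and $\rho^{(t)}\le\bar\rho$ for all $t$, then*
$$\|x^{(t)}-x^\star\|_2\le\sqrt s\,Bq^t+\frac{1+q}{1-q}\sqrt s\,K\bar\rho.$$

For the masked network with $\beta=0$, condition (3) is simply $\rho^{(t)}\le\delta$. Part (a) then gives the contraction factor of (S35), with no remainder. For $\beta>0$, condition (3) asks for geometrically decaying radii. Part (b) recovers the final bound of the SADUN paper for $\beta=1$, with $\sqrt s\,B$ in place of $sB$.

## 5 Further Thoughts on the Scope of the Theorem

Neither theorem depends on this section.

### 5.1 Fixed Normalized Radii

The original proof uses good weights and positive thresholds that exclude false positives. The next result shows that no such parameters can give Theorem 1 when $\rho>0$ and $\beta>0$ are fixed. This is why Theorem 1 uses other parameters, and why (3) requires decay.

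**Proposition 1.** *Consider the masked network with $x^\star=(B,0,\dots,0)$. Suppose that for every $t$ the weight $W^{(t)}$ is good, $\theta^{(t)}>0$, $\rho^{(t)}\beta^{(t)}\ge a>0$, and $\operatorname{supp}x^{(t)}\subseteq\{1\}$. Then*
$$\limsup_{t\to\infty}\|x^{(t)}-x^\star\|_2\ge\min\{B,a/\sqrt n\}.$$

### 5.2 The Printed Variants

In our notation, the algorithm box of the SADUN paper thresholds $u^{(t)}+\epsilon^{(t)}$ and reverses the sign of $g^{(t+1)}$. Here we read its not yet defined $u^{(t+1)}$ as $u^{(t)}$. The listing (S24)–(S26) thresholds $u^{(t)}-\epsilon^{(t)}$. These two displays disagree with each other, with (S14), and with the update in the original proof, so we regard them as misprints. Linear convergence for small radii holds for them as well.

**Proposition 2.** *In Algorithm 1, take $p^{(t)}=\eta_{\theta^{(t)}}(u^{(t)}\pm\epsilon^{(t)})$ and $g^{(t+1)}=\pm(u^{(t)}-p^{(t)})$, with any choice of signs. Then Theorem 2(a) holds with $r_{t+1}=q(r_t+d_t)+2d_t$ and $H=q(1+\delta)+2\delta<1$.*

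We make no claim for these variants outside condition (3).

## 6 Conclusion and Future Works

Linear convergence of SADUNs follows from a single one-step inequality. Idle layers give the theorem for arbitrary radii, and the triangle inequality gives it for small radii with good weights throughout. Like the original theorem, these results concern the existence of parameters. They do not show that training finds them or that the perturbation speeds up recovery, and both questions deserve further study.

## References

A. Aberdam, A. Golts, and M. Elad. Ada-LISTA: Learned solvers adaptive to varying models. arXiv:2001.08456, 2020.

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

Anonymous. SADUNs: Sharpness-aware deep unfolding networks for image restoration. Manuscript under double-blind review, n.d.

X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018. arXiv:1808.10038.

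P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

Y. Jiao, B. Jin, and X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.

P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024. arXiv:2401.08060.

L. Kong, W. Sun, F. Shang, Y. Liu, and H. Liu. Learned interpretable residual extragradient ISTA for sparse coding. arXiv:2106.11970, 2021.

J. Liu, X. Chen, Z. Wang, and W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

A. Maleki. Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.

O. Melnyk and S. Neumayer. Data-driven regularization for inverse problems. Lecture notes, arXiv:2610.40048, 2026.

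D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. *ICLR*, 2025.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023. arXiv:2306.09850.

K. Wu, Y. Guo, Z. Li, and C. Zhang. Sparse coding with gated learned ISTA. *ICLR*, 2020.

## A Appendix

### A.1 Proof of Theorem 1

Fix $x^\star\in\mathcal X(B,s)$ with support $S$. Define the norm
$$N(e)=\max_{i\in S}|e_i|+\sum_{i\notin S}|e_i|,$$
where an empty maximum is $0$. Then $N(x^\star)\le B$ and $\|e\|_2\le\sqrt s\,N(e)$.

**Step 1: One Layer.** Let $W$ be good and let $z\in\mathbb R^n$ be arbitrary. Put $u=z-W(Az-y)$ and $p=\eta_{s\mu R}(u)$, where $R\ge0$. We claim that
$$N(z-x^\star)\le R\quad\Longrightarrow\quad N(p-x^\star)\le qR.\tag{4}$$

Let $e=z-x^\star$. Then $u-x^\star=(I-WA)e$, and $I-WA$ has zero diagonal. Hence
$$|u_i-x_i^\star|\le\mu\sum_{j\ne i}|e_j|\le\begin{cases}s\mu R,&i\notin S,\\(s-1)\mu R,&i\in S.\end{cases}$$
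The last step counts the indices $j\ne i$ that lie in $S$ and uses $s-1\ge1$. By Property 1, $p$ vanishes off $S$, and on $S$ we have $|p_i-x_i^\star|\le s\mu R+(s-1)\mu R=qR$. This proves (4).

**Step 2: All Layers.** Fix a good $W$. For $k\ge0$, choose
$$\big(W^{(2k)},\theta^{(2k)}\big)=\big(W,\ s\mu Bq^k\big),\qquad\big(W^{(2k+1)},\theta^{(2k+1)}\big)=(0,0).$$

In an odd layer, $p^{(t)}=u^{(t)}=x^{(t)}+\epsilon^{(t)}$. So $x^{(t+1)}=x^{(t)}$ and $g^{(t+1)}=0$, whatever $\epsilon^{(t)}$ is. Since also $g^{(0)}=0$, every even layer has $\epsilon^{(2k)}=0$. Therefore
$$x^{(2k+2)}=x^{(2k+1)}=\eta_{s\mu Bq^k}\big(x^{(2k)}-W(Ax^{(2k)}-y)\big).$$

Start from $N(x^{(0)}-x^\star)\le B$ and apply (4) with $R=B,Bq,Bq^2,\dots$. This gives $N(x^{(t)}-x^\star)\le Bq^{\lceil t/2\rceil}$, and the theorem follows from $\|\cdot\|_2\le\sqrt s\,N$. $\square$

### A.2 Proof of Theorem 2

**Step 1: The Error Bound.** We prove by induction that
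$$N(x^{(t)}-x^\star)\le r_t\qquad\text{and}\qquad N(\epsilon^{(t)})\le d_t.$$
Both hold at $t=0$, where $x^{(0)}=\epsilon^{(0)}=0$. If they hold at $t$, then (4) applies to $z^{(t)}$ with $R=r_t+d_t$, and
$$N(x^{(t+1)}-x^\star)\le N(p^{(t)}-x^\star)+N(\epsilon^{(t)})\le q(r_t+d_t)+d_t=r_{t+1}.$$

Property 1 and $s\mu\le q$ give $\|g^{(t+1)}\|_\infty\le\theta^{(t)}\le r_{t+1}$. Property 2 then gives $K\|\epsilon^{(t+1)}\|_\infty\le d_{t+1}$. It remains to check that $N(\epsilon^{(t+1)})\le K\|\epsilon^{(t+1)}\|_\infty$. For $K=n$ this holds for every vector. In the masked network it holds with $K=1$, because $p^{(t)}$ vanishes off $S$ by the proof of (4), and hence so does $\epsilon^{(t+1)}$.

**Step 2: The Rates.** For (a), if $r_t\le BH^t$, then (3) gives $d_t\le\delta BH^t$, and (2) gives $r_{t+1}\le BH^{t+1}$. For (b), iterate $r_{t+1}\le qr_t+(1+q)K\bar\rho$. $\square$

### A.3 Proof of Proposition 1

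If $\epsilon^{(t)}$ is supported in $\{1\}$, then so is $p^{(t)}=x^{(t+1)}+\epsilon^{(t)}$, and by the mask so is $\epsilon^{(t+1)}$. Since $\epsilon^{(0)}=0$, every $z^{(t)}$ is supported in $\{1\}$. As $(W^{(t)}A)_{11}=1$, it follows that $u_1^{(t)}=B$. Thus, for all $t$,
$$g_1^{(t+1)}=\min\{\theta^{(t)},B\}>0,\qquad\epsilon_1^{(t)}\ge0,\qquad B-x_1^{(t+1)}=g_1^{(t+1)}+\epsilon_1^{(t)}.$$

If $\theta^{(t)}\ge B$, the error of $x^{(t+1)}$ is at least $B$. Otherwise $p_1^{(t)}>0$, so the mask keeps coordinate $1$. In that case Property 1 gives $g_1^{(t+1)}=\theta^{(t)}\ge\|g^{(t+1)}\|_2/\sqrt n$. Hence $\epsilon_1^{(t+1)}\ge a/\sqrt n$, and the error of $x^{(t+2)}$ is at least $a/\sqrt n$. One of these two cases occurs for every $t$. $\square$

### A.4 Proof of Proposition 2

Follow A.2, applying (4) to $\tilde p=\eta_{\theta^{(t)}}(u^{(t)})$. By Property 1, $|p_i^{(t)}-\tilde p_i|\le|\epsilon_i^{(t)}|$ for every $i$. Hence
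$$N(x^{(t+1)}-x^\star)\le q(r_t+d_t)+2d_t=r_{t+1},\qquad\|g^{(t+1)}\|_\infty\le\theta^{(t)}+d_t\le r_{t+1}.$$

In the masked case, add to the induction hypothesis that $\epsilon^{(t)}$ vanishes off $S$. Since $\tilde p$ vanishes there too, so do $p^{(t)}$ and $\epsilon^{(t+1)}$. The bound $N(\epsilon^{(t+1)})\le d_{t+1}$ and the rate in part (a) now follow as in A.2. $\square$
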